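# A short proof of strong convergence for regularized forward-backward dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract** Anh and Hai proved strong convergence of a Tikhonov regularized forward-backward dynamical system for a solvable inclusion $0\in(A+B)u$ in a Hilbert space. In their theorem, $A$ and $A+B$ are maximally monotone, $B$ is Lipschitz continuous, and the regularizing operator is Lipschitz continuous and strongly monotone. We give a short proof that makes no use of the solutions of the regularized inclusions. It rests on one monotonicity inequality and a weighted average of the trajectory. For a positive, nonincreasing $C^1$ regularization parameter $\alpha$ and a positive continuous step size $\lambda$, it needs only $\alpha\to0$, $\lambda/\alpha\to0$ and $\int_0^\infty\alpha\lambda=\infty$. The further hypothesis $\dot\alpha/(\alpha^2\lambda)\to0$ of the original theorem is therefore superfluous. The argument also applies to the relaxed iteration obtained by time discretization.

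**Keywords** Monotone inclusion · Dynamical system · Tikhonov regularization · Forward-backward method · Weighted average

## 1 Introduction

Let $H$ be a real Hilbert space. This paper concerns the structured monotone inclusion

$$\text{Find } u^*\in H \text{ such that } 0\in (A+B)u^*. \tag{SMI}$$

The following assumptions are in force throughout:

- $A:H\to2^H$ is maximally monotone, and $B:H\to H$ is $L$-Lipschitz continuous;
- $S:=A+B$ is maximally monotone, and $\Omega:=\operatorname{Zer}S$ is nonempty;
- $F:H\to H$ is $\gamma$-strongly monotone and $K$-Lipschitz continuous.

The operator $B$ need not be monotone. The role of $F$ is to select one solution of (SMI), through the variational inequality

$$\text{Find } u^\dagger\in\Omega \text{ such that } \langle Fu^\dagger,p-u^\dagger\rangle\ge0\quad\forall p\in\Omega. \tag{1}$$

This solution is approached by the regularized forward-backward system

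$$\begin{cases}\dot u(t)=J_{\lambda(t)A}\big(u(t)-\lambda(t)(Bu(t)+\alpha(t)Fu(t))\big)-u(t),\\ u(0)=u_0,\end{cases} \tag{2}$$

where $J_{\lambda A}:=(I+\lambda A)^{-1}$.

Boţ, Grad, Meier and Staudigl [4] studied such systems for co-coercive $B$ and $F=I$. In the present setting, the main theorem of Anh and Hai [1, Theorem 3.2] states that $u(t)\to u^\dagger$ strongly if $\alpha$ is positive, strictly decreasing and continuously differentiable, $\lambda$ is positive and continuous, and

- **(A1)** $\alpha(t)\to0$ and $\lambda(t)/\alpha(t)\to0$ as $t\to+\infty$;
- **(A2)** $\int_0^\infty\alpha(t)\lambda(t)\,dt=+\infty$;
- **(A3)** $\dot\alpha(t)/(\alpha^2(t)\lambda(t))\to0$ as $t\to+\infty$.

Their proof, the only one known to us in this generality, follows the zero $u_\alpha$ of $S+\alpha F$. It shows that the path $t\mapsto u_{\alpha(t)}$ is well defined, bounded, locally absolutely continuous and strongly convergent to $u^\dagger$, and then estimates the distance from $u(t)$ to this moving point. Condition (A3) compensates for the motion of the path.

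We dispense with the path, and hence with (A3). Monotonicity of $S$ gives one differential inequality for each fixed pair $(x,y)$ in its graph. For the pair $(u^\dagger,0)$, the inequality bounds $\|u(t)-u^\dagger\|^2$ asymptotically by an affine function of a weighted average $v(t)$ of the trajectory. For the other pairs, the same inequality, multiplied by $\alpha$, shows that the weak cluster points of $v(t)$ lie in $\Omega$. By (1), the affine function is nonpositive there, and the theorem follows.

The ingredients have precedents. For the unsplit flow $-\dot u\in Su+\alpha u$, Cominetti, Peypouquet and Sorin [6] proved strong convergence when $\alpha$ vanishes, is not integrable and has bounded variation. Direct comparison with the limit point is familiar in that setting; see Boţ and Nguyen [5, Proposition 2.3 and Theorem 2.7], who locate the cluster points of the trajectory itself by a separate estimate of the velocity. We need no such estimate. Identifying cluster points of averages by testing against the graph is the classical ergodic argument of Baillon and Brézis [2] and Passty [7]. Discrete averages with weights of the kind used below appear in Samadi and Yousefian [8, Section 4], who bound the inner and outer gap functions of a bilevel variational inequality at averaged extragradient iterates. Our two Lyapunov estimates are analogues of those two bounds. Here the average is only an auxiliary object, and the conclusion concerns the trajectory itself.

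Section 2 collects the elementary facts we use. Section 3 treats the existence of trajectories, their strong convergence, and the discrete scheme. Section 4 examines the parameter conditions through explicit examples.

## 2 Preliminaries

Our terminology is that of [3]. The resolvent $J_{\lambda A}$, $\lambda>0$, is single-valued, everywhere defined and nonexpansive. Strong monotonicity of $F$ means that $\gamma>0$ and $\langle Fu-Fx,u-x\rangle\ge\gamma\|u-x\|^2$ for all $u,x\in H$.

The definition of maximal monotonicity, applied to the pair $(p,0)$, gives

$$p\in\Omega\iff\langle y,p-x\rangle\le0\quad\forall(x,y)\in\operatorname{Graph}(S). \tag{3}$$

In particular, $\Omega$ is closed and convex. The solutions of (1) are the fixed points of $P_\Omega(I-\gamma K^{-2}F)$, where $P_\Omega$ is the metric projection. This map is a contraction with constant $\sqrt{1-\gamma^2/K^2}$, so $u^\dagger$ exists and is unique.

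For a positive function or sequence $\beta$, we write $f\le o(\beta)$ to mean $\limsup f/\beta\le0$. The following comparison lemma is standard; for its discrete part, compare [9]. No sign is imposed on $\varphi$.

**Lemma 2.1** *Let $c\in\mathbb R$.*

*(i) Let $\beta:[0,+\infty)\to(0,+\infty)$ be continuous with $\int_0^\infty\beta=+\infty$. If a real $C^1$ function $\varphi$ satisfies $\dot\varphi+\beta(\varphi-c)\le o(\beta)$, then $\limsup_{t\to+\infty}\varphi(t)\le c$.*

*(ii) Let $\beta_k\in(0,1)$ with $\sum_k\beta_k=+\infty$. If a real sequence satisfies $\varphi_{k+1}-\varphi_k+\beta_k(\varphi_k-c)\le o(\beta_k)$, then $\limsup_{k\to\infty}\varphi_k\le c$.*

*Proof* Fix $c'>c$. In (i), the function $(\varphi(t)-c')\exp\int_0^t\beta$ is eventually nonincreasing, and the exponential tends to $+\infty$. In (ii), we eventually have $\varphi_{k+1}-c'\le(1-\beta_k)(\varphi_k-c')$, and $\prod_{k\ge m}(1-\beta_k)=0$ for every $m$. In both cases the upper limit is at most $c'$. ∎

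## 3 The regularized forward-backward dynamics

### 3.1 Existence and uniqueness of global solutions

Well-posedness is known [1, 4]. We include the argument for completeness.

**Theorem 3.1** *If $\alpha,\lambda:[0,+\infty)\to(0,+\infty)$ are continuous, then for every $u_0\in H$ system (2) has exactly one locally absolutely continuous solution on $[0,+\infty)$. This solution is of class $C^1$.*

*Proof* For $w\in H$ and $\lambda,\mu>0$, the point $z=J_{\lambda A}w$ satisfies $z=J_{\mu A}\big(z+\frac\mu\lambda(w-z)\big)$. Nonexpansiveness gives

$$\|J_{\mu A}w-J_{\lambda A}w\|\le|1-\mu/\lambda|\,\|w-z\|.$$

Hence the right-hand side of (2) is continuous in $(t,u)$. It is Lipschitz continuous in $u$, with the locally bounded constant $2+\lambda(t)(L+\alpha(t)K)$. The Cauchy–Lipschitz theorem yields a unique global $C^1$ solution. Any locally absolutely continuous solution is a primitive of a continuous function, so it coincides with this one. ∎

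### 3.2 Strong convergence of trajectories

We first record what monotonicity says about a single forward-backward step.

**Lemma 3.1** *Let $u\in H$, $\lambda,\alpha>0$ and $(x,y)\in\operatorname{Graph}(S)$. Put*

$$r:=J_{\lambda A}\big(u-\lambda(Bu+\alpha Fu)\big)-u,\qquad g:=y+\alpha Fu,\qquad M:=L\|u-x\|+\|g\|.$$

*Then*

$$\langle r+\lambda g,u-x\rangle\le\lambda M\|r\|-(1-\lambda L)\|r\|^2. \tag{4}$$

*Proof* Let $z:=u+r$. By the definition of the resolvent, $-r+\lambda(Bz-Bu)-\lambda\alpha Fu\in\lambda Sz$. Since $\lambda y\in\lambda Sx$ and $S$ is monotone,

$$\langle r+\lambda g-\lambda(Bz-Bu),\,(u-x)+r\rangle\le0.$$

Using $\|Bz-Bu\|\le L\|r\|$, we obtain

$$\langle r+\lambda g,u-x\rangle\le-\|r\|^2+\lambda\|g\|\|r\|+\lambda L\|r\|\big(\|u-x\|+\|r\|\big),$$

which is (4). ∎

The next theorem contains [1, Theorem 3.2].

**Theorem 3.2** *Let $A$, $B$, $F$ satisfy the standing assumptions of Section 1. Let $\alpha$ be positive, nonincreasing and continuously differentiable, let $\lambda$ be positive and continuous, and assume (A1) and (A2). Then, for every $u_0\in H$, the solution $u(t)$ of (2) converges strongly to $u^\dagger$ as $t\to+\infty$.*

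*Proof* Put $\beta:=2\gamma\lambda\alpha$. By (A1) and (A2), we have $\lambda\to0$, $\lambda^2=o(\beta)$ and $\int_0^\infty\beta=+\infty$.

*Step 1: the basic inequality and boundedness.* Fix $(x,y)\in\operatorname{Graph}(S)$ and let $V_x(t):=\gamma\|u(t)-x\|^2$. In Lemma 3.1 we have $r=\dot u$. Once $\lambda L\le\frac12$, the right-hand side of (4) is at most $\lambda^2M^2/2$. Since $F$ is Lipschitz continuous and $\alpha$ is bounded, $\gamma M^2\le C(1+V_x)$ for a constant $C=C(x,y)$. Multiplying (4) by $2\gamma$, we get, for large $t$,

$$\dot V_x+\frac\beta\alpha\langle y,u-x\rangle+\beta\langle Fu,u-x\rangle\le C\lambda^2(1+V_x). \tag{5}$$

For $(x,y)=(u^\dagger,0)$ and $V:=V_{u^\dagger}$, strong monotonicity of $F$ turns this into

$$\dot V+\beta V+\beta\langle Fu^\dagger,u-u^\dagger\rangle\le C\lambda^2(1+V). \tag{6}$$

Now $|\langle Fu^\dagger,u-u^\dagger\rangle|\le\frac14V+\gamma^{-1}\|Fu^\dagger\|^2$, and eventually $C\lambda^2\le\frac14\beta$. Therefore

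$$\dot V+\tfrac12\beta V\le\beta\big(\gamma^{-1}\|Fu^\dagger\|^2+\tfrac14\big)$$

for large $t$. By Lemma 2.1(i), applied with $\beta/2$, the trajectory is bounded. Consequently $Fu$ is bounded, and the right-hand sides of (5) and (6) are $o(\beta)$.

*Step 2: averaging.* Let $w(t):=\exp\int_0^t\beta$ and

$$v(t):=\frac1{w(t)}\Big(u_0+\int_0^t\dot w(s)u(s)\,ds\Big),\qquad\text{so that}\qquad\dot v+\beta v=\beta u.$$

As an average of $u$, the function $v$ is bounded. For a fixed $(x,y)\in\operatorname{Graph}(S)$, consider

$$\Phi:=V+\langle Fu^\dagger,v-u^\dagger\rangle,\qquad\Psi:=\alpha V_x+\langle y,v-x\rangle.$$

The expression $\dot\Phi+\beta\Phi$ is exactly the left-hand side of (6), so $\dot\Phi+\beta\Phi\le o(\beta)$. By (5), together with $\dot\alpha\le0$ and $\alpha\to0$,

$$\begin{aligned}\dot\Psi+\beta\Psi&=\dot\alpha V_x+\alpha\beta V_x+\alpha\Big(\dot V_x+\frac\beta\alpha\langle y,u-x\rangle\Big)\\&\le\alpha\beta\big(V_x-\langle Fu,u-x\rangle\big)+C\alpha\lambda^2(1+V_x)=o(\beta).\end{aligned} \tag{7}$$

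Lemma 2.1(i) gives

$$\limsup_{t\to+\infty}\Phi(t)\le0,\qquad\limsup_{t\to+\infty}\Psi(t)\le0. \tag{8}$$

*Step 3: passage to the limit.* Choose $t_n\to+\infty$ with $V(t_n)\to\ell:=\limsup_{t\to+\infty}V(t)$. After passing to a subsequence, $v(t_n)$ converges weakly to some $p$. Since $\alpha V_x\ge0$, the second inequality in (8) gives $\langle y,p-x\rangle\le0$ for every $(x,y)\in\operatorname{Graph}(S)$. Thus $p\in\Omega$ by (3). The first inequality in (8) and (1) now give

$$\ell\le-\langle Fu^\dagger,p-u^\dagger\rangle\le0.$$

Hence $u(t)\to u^\dagger$ strongly. ∎

**Remark 3.1** Monotonicity of $\alpha$ was used only to discard $\dot\alpha V_x$ in (7). Since $V_x$ is bounded, it can be replaced by the one-sided condition $\dot\alpha\le o(\lambda\alpha)$.

### 3.3 Time discretization of the dynamical system

The explicit discretization of (2) considered in [1] is

$$\begin{cases}u^0\in H,\\ z^k=J_{\lambda_kA}\big(u^k-\lambda_k(Bu^k+\alpha_kFu^k)\big),\\ u^{k+1}=(1-h_k)u^k+h_kz^k.\end{cases} \tag{9}$$

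**Theorem 3.3** *Let $A$, $B$, $F$ satisfy the standing assumptions of Section 1, let $\lambda_k,\alpha_k>0$, and suppose that*

- **(B1)** $\alpha_k\to0$ *and* $\lambda_k/\alpha_k\to0$;
- **(B2)** $\sum_k\lambda_k\alpha_k=+\infty$;
- **(B3)** $\limsup_{k\to\infty}(\alpha_{k+1}-\alpha_k)/(\lambda_k\alpha_k)\le0$;
- **(B4)** $h_k\in[a,b]\subset(0,2)$ *for all $k$.*

*Then the iterates $u^k$ of (9) converge strongly to $u^\dagger$.*

*Proof* Put $\beta_k:=2\gamma h_k\lambda_k\alpha_k$ and $\delta:=(2-b)/2$. Then $\sum_k\beta_k=+\infty$ and $\lambda_k^2=o(\beta_k)$. After discarding finitely many indices, we may assume that $\beta_k<1$ and $2\lambda_kL\le\delta$ for all $k$.

Fix $(x,y)\in\operatorname{Graph}(S)$ and set $V_{x,k}:=\gamma\|u^k-x\|^2$. Let $r_k=z^k-u^k$, $g_k$ and $M_k$ be the quantities of Lemma 3.1 at step $k$. We have

$$V_{x,k+1}-V_{x,k}=2\gamma h_k\langle r_k,u^k-x\rangle+\gamma h_k^2\|r_k\|^2$$

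and $2-2\lambda_kL-h_k\ge\delta$. Hence (4) gives, for a constant $C=C(x,y)$,

$$\begin{aligned}V_{x,k+1}-V_{x,k}+\frac{\beta_k}{\alpha_k}\langle g_k,u^k-x\rangle&\le\gamma h_k\big(2\lambda_kM_k\|r_k\|-\delta\|r_k\|^2\big)\\&\le\frac{\gamma b}{\delta}\lambda_k^2M_k^2\le C\lambda_k^2(1+V_{x,k}).\end{aligned} \tag{10}$$

For $(x,y)=(u^\dagger,0)$ and $V_k:=V_{u^\dagger,k}$, it follows that

$$V_{k+1}-V_k+\beta_kV_k+\beta_k\langle Fu^\dagger,u^k-u^\dagger\rangle\le C\lambda_k^2(1+V_k). \tag{11}$$

The two bounds used after (6) show that, for large $k$,

$$V_{k+1}-V_k+\tfrac12\beta_kV_k\le\beta_k\big(\gamma^{-1}\|Fu^\dagger\|^2+\tfrac14\big).$$

So $\{u^k\}$ is bounded by Lemma 2.1(ii). The averages $v^0:=u^0$, $v^{k+1}:=(1-\beta_k)v^k+\beta_ku^k$ are then bounded too. Define

$$\Phi_k:=V_k+\langle Fu^\dagger,v^k-u^\dagger\rangle,\qquad\Psi_k:=\alpha_kV_{x,k}+\langle y,v^k-x\rangle.$$

The left-hand side of (11) equals $\Phi_{k+1}-\Phi_k+\beta_k\Phi_k$, and the right-hand side is $o(\beta_k)$. By (10), (B1), (B3) and (B4),

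$$\begin{aligned}\Psi_{k+1}-\Psi_k+\beta_k\Psi_k\le{}&(\alpha_{k+1}-\alpha_k)V_{x,k+1}+\alpha_k\beta_k\big(V_{x,k}-\langle Fu^k,u^k-x\rangle\big)\\&+C\alpha_k\lambda_k^2(1+V_{x,k})\le o(\beta_k).\end{aligned}$$

Lemma 2.1(ii) yields $\limsup\Phi_k\le0$ and $\limsup\Psi_k\le0$.

Take a subsequence along which $V_k$ tends to its upper limit $\ell$ and $v^k$ converges weakly to some $p$. The bound on $\Psi_k$, valid for every $(x,y)\in\operatorname{Graph}(S)$, gives $p\in\Omega$ by (3). The bound on $\Phi_k$ then gives $\ell\le-\langle Fu^\dagger,p-u^\dagger\rangle\le0$. ∎

**Remark 3.2** Every nonincreasing sequence $\{\alpha_k\}$ satisfies (B3). Under (B1), condition (B3) also follows from the hypothesis $|\alpha_{k+1}-\alpha_k|/(\lambda_k\alpha_k^2)\to0$ of [1, Theorem 3.3]. That theorem is thus a special case of Theorem 3.3.

## 4 Examples

**Example 4.1** Let $\lambda(t)=(t+1)^{-p}$ and $\alpha(t)=(t+1)^{-q}$ with $0<q<p$. Theorem 3.2 applies whenever $p+q\le1$. Since

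$$\frac{\dot\alpha(t)}{\alpha^2(t)\lambda(t)}=-q\,(t+1)^{p+q-1},$$

condition (A3) fails when $p+q=1$. Removing (A3) therefore strictly enlarges the class of admissible parameters.

**Example 4.2** Condition (A2) cannot be omitted. For $A=B=0$ and $F=I$, we have $u^\dagger=0$ and $u(t)=u_0\exp\big(-\int_0^t\alpha\lambda\big)$. If $u_0\ne0$, convergence to $u^\dagger$ is equivalent to (A2).

**Example 4.3** The requirement $\lambda/\alpha\to0$ cannot be weakened to boundedness, even when (A3) holds. Identify $H=\mathbb R^2$ with $\mathbb C$, and let $Au=iu$, $Bu=-2iu$ and $F=I$. Both $A$ and $S=-A$ are skew linear maps, hence maximally monotone, and $\Omega=\{0\}$. System (2) gives

$$\dot u=\frac{\lambda(i-\alpha)}{1+i\lambda}\,u,\qquad\frac{d}{dt}|u|^2=\frac{2\lambda(\lambda-\alpha)}{1+\lambda^2}\,|u|^2.$$

For $\lambda(t)=\alpha(t)=(t+1)^{-1/4}$, both parameters decrease to zero, and (A2) and (A3) hold. Nevertheless, $|u(t)|=|u_0|$ for all $t$.

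## 5 Conclusion

Under the operator assumptions of [1], strong convergence of system (2) follows from inequality (4), a scalar comparison lemma and the weak sequential compactness of a bounded average. No property of the regularized solutions is needed. For a positive nonincreasing $C^1$ regularization parameter and a positive continuous step size, conditions (A1) and (A2) suffice. The same three steps prove convergence of the relaxed iteration (9) under (B1)–(B4).

## References

1. P. K. Anh, T. N. Hai, On regularized forward-backward dynamical systems associated with structured monotone inclusions, Vietnam J. Math. 51 (2023). Statement numbers refer to the manuscript version.
2. J.-B. Baillon, H. Brézis, Une remarque sur le comportement asymptotique des semigroupes non linéaires, Houston J. Math. 2, 5–7 (1976).
3. H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer (2017).
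4. R. I. Boţ, S.-M. Grad, D. Meier, M. Staudigl, Inducing strong convergence of trajectories in dynamical systems associated to monotone inclusions with composite structure, Adv. Nonlinear Anal. 10, 450–476 (2021).
5. R. I. Boţ, D.-K. Nguyen, Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals, arXiv:2406.00852.
6. R. Cominetti, J. Peypouquet, S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, J. Differential Equations 245, 3753–3763 (2008).
7. G. B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, J. Math. Anal. Appl. 72, 383–390 (1979).
8. S. Samadi, F. Yousefian, Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities, arXiv:2307.12511.
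9. H.-K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66, 240–256 (2002).
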